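# Secure estimator design for Lur'e-type systems with asynchronously sampled measurements under attacks: LMI conditions without an observer bank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the monitoring of power distribution networks, we design secure state estimators for Lur'e-type systems with slope-restricted nonlinearities. Each sensor transmits on its own nonuniform schedule with bounded inter-sample times, and fewer than half of the sensors are attacked. Under linear matrix inequalities (LMIs) with a common Lyapunov matrix, a single observer converges exponentially, up to a term proportional to disturbances and noise, even if the attacked set changes with every packet. For a fixed attacked set, a moving-horizon estimator allows subset-dependent Lyapunov matrices and at least twice the inter-sample times. The constant in its sampling condition cannot be improved by any estimator. Both designs use a Lipschitz decoder defined by a convex program. This program is combinatorially large in general, but under a stronger LMI of polynomial size it can be replaced by a semidefinite program of polynomial size. We verify that LMI in closed form for a class of distribution networks.

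## 1. Introduction

A state estimator is secure if its error bound stays the same however strongly an adversary falsifies a limited number of sensors. Distribution networks need such estimators because their voltage readings travel over exposed communication links. These networks have many customers, whose meters do not report at the same instants.

For Lur'e-type systems with continuous measurements, Chong et al. (2020) compare the estimates of a bank of observers, each fed by a subset of the sensors. Gootzen and Chong (2026), the work closest to ours, carry this design over to synchronously sampled measurements. With $N$ sensors and a fixed set of at most $N_a$ attacked ones, they run $\binom{N}{N_a}+\binom{N}{2N_a}$ observers. Their error bound contains a sampling error, so it does not give convergence in the noise-free case. These two papers leave open the reduction of the bank and asynchronous sampling, respectively.

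Some of these restrictions have been lifted for other plants. Kim et al. (2019) use one observer per sensor for uniformly observable systems with continuous measurements. Li et al. (2024) treat asynchronous sampling for linear systems with a fixed attacked set. He et al. (2022) allow a varying attacked set in discrete-time linear systems by saturating the innovations, given bounds on the noise and the initial error. Bako et al. (2024) build discrete-time observers from proximal maps of robust loss functions.

Without attacks, sampling can be handled by inter-sample predictors (Karafyllis and Kravaris, 2009), timer-dependent Lyapunov functions (Carnevale et al., 2007) and Wirtinger's inequality (Liu and Fridman, 2012). We use all three, together with the circle criterion approach of Arcak and Kokotović (2001).

In this paper, the observer bank is replaced by a static map, the *decoder*. It turns a quadratic inequality that holds on differences of two attacks into an output injection that works against every single attack. The main contributions are:

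- a single observer for asynchronous sampling and varying attacked sets, with no sampling error in its bound, under LMIs with common variables (Theorem 5);
- an estimator for fixed attacked sets under weaker LMIs, in which only the sector multiplier is common (Theorem 6);
- versions of both with polynomial-size design conditions and decoders, under a stronger LMI (Theorem 8);
- two converse results: for fast sampling, the first condition is necessary for any static injection with a common circle criterion certificate (Proposition 9), and the sampling constant in the second is optimal (Proposition 10).

## 2. Notation

Let $[N]=\{1,\dots,N\}$, and let $\mathbb I$ be the identity. The Euclidean norm and its induced norm are $|\cdot|$. We write $|z|_\Lambda^2=z^T\Lambda z$ and $\|w\|_{[0,t]}=\sup_{s\in[0,t]}|w(s)|$. The $i$-th row of $C$ is $C_i$. Quadratic forms are identified with symmetric matrices, and $\prec,\preceq$ refer to definiteness. The subdifferential of a convex function $f$ is $\partial f$. In proofs, $c$ denotes constants that may change from line to line but do not depend on the signals, initial conditions or sampling times.

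## 3. Problem statement

Consider the plant

$$
\begin{aligned}
\dot x&=Ax+B\phi(m),\qquad m=Cx+u+d,\\
y_i(t_k^i)&=m_i(t_k^i)+\eta_i(t_k^i)+a_{i,k},\qquad i\in[N],\ k=0,1,\dots,
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$ and $m\in\mathbb R^N$. The input $u$ is known, while the disturbance $d$ and noise $\eta$ are unknown. All three are measurable and locally bounded. The attack values $a_{i,k}$ are unknown and need not be bounded.

**Assumption 1.** The known nonlinearity is $\phi(m)=(\phi_1(m_1),\dots,\phi_N(m_N))$, and all difference quotients of $\phi_i$ lie in $[0,\zeta_i]$, with $\zeta_i>0$.

**Assumption 2.** For each $i$, the times $t_k^i$ increase strictly to infinity, $0\le t_0^i\le T_i$, and $t_{k+1}^i-t_k^i\le T_i$.

Packets arrive without delay. The estimator knows the bounds $T_i$, but not future sampling times. Let $a_i(t)=a_{i,k}$ on $[t_k^i,t_{k+1}^i)$ and $a_i(t)=0$ before $t_0^i$. Thus $a(t)$ is the attack on the most recent packets.

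**Assumption 3.** At each time, at most $N_a$ entries of $a(t)$ are nonzero, where $1\le N_a<N/2$.

We call the attack *fixed* if one set of $N_a$ sensors contains the support of $a(t)$ for all $t$.

An estimator is *secure* against a class of attacks if there are $c,\alpha>0$ such that

$$
|x(t)-\hat x(t)|\le c\,\mathrm e^{-\alpha t}|x(0)-\hat x(0)|+c\,\|(d,\eta)\|_{[0,t]},\qquad t\ge0,\tag{2}
$$

for all initial conditions, all $u,d,\eta$, all sampling times satisfying Assumption 2, and all attacks in the class. This is stronger than the property considered by Gootzen and Chong (2026), since no sampling error appears on the right.

## 4. Secure state estimator design

Let $\mathcal J$ be the family of subsets of $[N]$ with $2N_a$ elements, and let $\bar E=\operatorname{diag}(\zeta_1,\dots,\zeta_N)$. The design variables are a matrix $P\succ0$, a diagonal matrix $U\succ0$, and scalars $\lambda_i>0$. For $\xi=(e,p)\in\mathbb R^n\times\mathbb R^N$, define

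$$
\begin{aligned}
\Psi(\xi)&=2p^TU(Ce-\bar E^{-1}p), & F(\xi)&=2e^TP(Ae+Bp)+\Psi(\xi),\\
G_i(\xi)&=\lambda_i(C_ie)^2, & D_i(\xi)&=\lambda_i(T_i/\pi)^2\big(C_i(Ae+Bp)\big)^2 .
\end{aligned}
$$

These forms are linear in the design variables.

### 4.1 Decoder

Partition $z\in\mathbb R^M$ into blocks $z_1,\dots,z_N$, one per sensor. Let $\Sigma_I$ be the subspace on which $z_i=0$ for all $i\notin I$, and let $\Sigma=\bigcup_{|I|=N_a}\Sigma_I$. Then $\Sigma-\Sigma=\bigcup_{J\in\mathcal J}\Sigma_J$.

Let $W$ be symmetric. A lower semicontinuous convex function $f:\mathbb R^M\to\mathbb R\cup\{\infty\}$ is a *potential* for $W$ if, for all $a\in\Sigma$ and $\mu\in\mathbb R^M$,

$$
f(\mu)\ge a^TWa-2\mu^TWa,\qquad\text{with equality when }\mu=a.
$$

The associated decoder is

$$
g(r)=\tfrac12(\mathbb I+W)\big(r-\mu(r)\big),\qquad
\mu(r)=\arg\min_\mu\big\{f(\mu)+|\mu-(\mathbb I-W)r|^2\big\}.\tag{3}
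$$

The minimizer exists and is unique by strong convexity. The construction is an explicit monotone extension, in the spirit of Minty (1962).

**Lemma 4.** *If $z^TWz\le0$ on $\Sigma-\Sigma$, then $f_0(\mu)=\sup_{a\in\Sigma}(a^TWa-2\mu^TWa)$ is a potential for $W$. For every potential, $g$ vanishes on $\Sigma$, has Lipschitz constant at most $(1+|W|)(2+|W|)/2$, and satisfies*

$$
2\langle r-r',g(r)-g(r')\rangle\ge(r-r')^TW(r-r')\qquad\text{for all }r,r'.\tag{4}
$$

*Proof.* The function $f_0$ is a supremum of affine functions. For $a,b\in\Sigma$,

$$b^TWb-2a^TWb=(a-b)^TW(a-b)-a^TWa\le-a^TWa,$$

so $f_0(a)=-a^TWa$ and $f_0$ is a potential.

For any potential, $\mu=\mu(r)$ if and only if $2((\mathbb I-W)r-\mu)\in\partial f(\mu)$. For $a\in\Sigma$ we have $-2Wa\in\partial f(a)$, hence $\mu(a)=a$ and $g(a)=0$.

Let $\Delta$ denote increments between $r$ and $r'$. Monotonicity of $\partial f$ gives $|\Delta\mu|^2\le\langle\Delta\mu,(\mathbb I-W)\Delta r\rangle$. This yields the Lipschitz bound, and also

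$$
2\langle\Delta r,\Delta g\rangle-\Delta r^TW\Delta r
=|\Delta r|^2-2\langle\Delta r,\Delta\mu\rangle+\langle\Delta\mu,(\mathbb I-W)\Delta r\rangle
\ge|\Delta r-\Delta\mu|^2.\qquad\square
$$

In particular, $2\langle z,g(z+a)\rangle\ge z^TWz$ for every $z$ and every $a\in\Sigma$. This holds whether or not $a$ can be identified from $z+a$.

### 4.2 A single observer for varying attacks

The first design condition is

$$
F+4\sum_{i\in[N]}D_i-\sum_{i\notin J}G_i\prec0\qquad\text{for all }J\in\mathcal J.\tag{5}
$$

Define

$$
R_0^\nu=F+\nu\mathbb I+4(1+\nu)^2\sum_{i\in[N]}D_i,\qquad R_i^\nu=-(1-\nu)G_i.\tag{6}
$$

Under (5), we can fix $\nu\in(0,1)$ such that $R_0^\nu+\sum_{i\notin J}R_i^\nu\prec0$ for all $J\in\mathcal J$. Let $\Lambda=(1-\nu)\operatorname{diag}(\lambda_i)$, and define $W\in\mathbb R^{N\times N}$ by

$$
z^TWz=\max_\xi\big\{R_0^\nu(\xi)-|Ce-z|_\Lambda^2\big\}.\tag{7}
$$

The objective is strictly concave. With $\bar C=[C\ \ 0]$, one has $W=\Lambda\bar C(\bar C^T\Lambda\bar C-R_0^\nu)^{-1}\bar C^T\Lambda-\Lambda$. For $z\in\Sigma_J$, the objective is at most $(R_0^\nu+\sum_{i\notin J}R_i^\nu)(\xi)\le0$. Lemma 4 therefore provides a decoder $g$, with scalar blocks.

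Let $\tau_i(t)\in[0,T_i]$ be the time since the last packet of sensor $i$, or since time zero if none has arrived. Put

$$
b_i=\frac{2(1+\nu)T_i}{\pi},\qquad
\theta_i(t)=\lambda_ib_i\tan\frac{(1+\nu/2)T_i-\tau_i(t)}{b_i},\qquad
\Theta=\operatorname{diag}(\theta_i).
$$

The observer is

$$
\begin{aligned}
\dot{\hat x}&=A\hat x+B\phi(C\hat x+u)+P^{-1}C^Tg(r),\\
\dot r&=-\big(CP^{-1}C^T+\Theta(t)^{-1}\big)g(r),\\
r_i(t_k^i)&=y_i(t_k^i)-C_i\hat x(t_k^i)-u_i(t_k^i),
\end{aligned}\tag{8}
$$

with $r_i(0)=0$ if $t_0^i>0$. It has $n+N$ states and $N$ timers. A packet resets only the residual and timer of its own sensor.

**Theorem 5.** *Consider (1) under Assumptions 1 and 2. If (5) holds for one choice of $P$, $U$ and $\lambda_i$, then the observer (8), with any potential for $W$, is secure against all attacks satisfying Assumption 3.*

*Proof.* See Appendix A.

### 4.3 A moving-horizon estimator for fixed attacks

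Under a fixed attack, an honest sensor is reliable at both ends of each sampling interval. This allows the weaker condition

$$
F+\sum_{i\notin J}(D_i-G_i)\prec0\qquad\text{for all }J\in\mathcal J,\tag{9}
$$

where now **$P$ and $\lambda_i$ may depend on $J$**. If (5) holds for bounds $T_i$, then (9) holds for bounds $2T_i$.

We process the data on overlapping windows, as in moving-horizon estimation (Schiller and Müller, 2023). On each window we apply the forward–backward iteration (Bauschke and Combettes, 2017) to a monotone inclusion. Chaffey and Sepulchre (2024) use such splittings to compute trajectories of nonlinear circuits.

The estimator has parameters $\nu,\kappa,\omega,\gamma>0$ and an integer $k_*$. Let

$$
\kappa_0=(N+1)\kappa+\nu,\qquad h=\frac{\pi}{2\omega},\qquad\varrho(t)=\cos\omega t+\frac\nu\omega\sin\omega t,
$$

and let $\ell\in(h,2h)$ be the first positive zero of $\varrho$. Window $j$ is $[jh,jh+\ell]$. It starts from an estimate $\bar x_j$ of $x(jh)$, with $\bar x_0=\hat x(0)$. We shift time so that the window is $[0,\ell]$.

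**Data.** For each sensor, retain an inclusion-minimal set of sampling times in $(0,\ell)$ that cuts the window into pieces of length at most $T_i$. Any two adjacent pieces have total length above $T_i$, so at most $2\ell/T_i$ samples are retained. Block $i$ of the vector $\bar y$ lists $\varrho(s)(y_i(s)-u_i(s))$ over these times $s$.

**Decoder.** Let $\mathcal H$ be the Hilbert space of pairs $\chi=(e_0,p(\cdot))$ with norm $\|\chi\|^2=|e_0|^2+\int_0^\ell\varrho^2|p|^2$. The *trajectory* of $\chi$ is the solution of $\dot e=Ae+Bp$, $e(0)=e_0$, on $[0,\ell)$, and we write $\xi=(e,p)$. Let $H_i\chi$ list $\varrho(s)C_ie(s)$ over the retained times of sensor $i$, and let $H=(H_1,\dots,H_N)$. Define

$$
\|\chi\|_*^2=|e_0|^2+\int_0^\ell\varrho^2|\xi|^2,\qquad
\mathcal R(\chi)=\int_0^\ell\varrho^2\Psi(\xi)+\frac\nu2\|\chi\|_*^2-\kappa_0|e_0|^2.
$$

Let $g$ be a decoder for the matrix $W$ given by the linear-quadratic problem

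$$
z^TWz=\max_{\chi\in\mathcal H}\big\{\mathcal R(\chi)-\kappa|H\chi-z|^2\big\}.\tag{10}
$$

**Iteration.** For $\hat\chi=(\hat x_0,\hat p)\in\mathcal H$ with trajectory $\check x$, let

$$
\mathcal L(\hat\chi)=\Big(\frac{\kappa_0}2(\hat x_0-\bar x_j),\ U(\bar E^{-1}\hat p-C\check x)\Big)-H^*g(\bar y-H\hat\chi).
$$

Let $\Pi(\hat x_0,v)=(\hat x_0,\phi(q))$, where $q(t)$ solves the decoupled scalar equations

$$
\phi(q)+\gamma U\big(q-\bar E^{-1}\phi(q)-u(t)\big)=v(t).\tag{11}
$$

Start from $\hat\chi^0=(\bar x_j,\phi(C\bar x+u))$, where $\bar x(\cdot)$ solves (1) from $\bar x_j$ with $d=0$. Perform $k_*$ steps of

$$
\hat\chi^{k+1}=\Pi\big(\hat\chi^k-\gamma\mathcal L(\hat\chi^k)\big),\tag{12}
$$

and let $\bar x_{j+1}$ be the value at $h$ of the trajectory of $\hat\chi^{k_*}$.

**Output.** In original time, $\bar x_{j+1}$ becomes available at $jh+\ell$. The estimate $\hat x(t)$ is the solution of (1) with $d=0$, started at time $jh$ from the latest available $\bar x_j$.

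**Theorem 6.** *Consider (1) under Assumptions 1 and 2. Suppose (9) holds with a common $U$, where $P$ and $\lambda_i$ may depend on $J$. Then there are parameters $\nu,\kappa,\omega,\gamma,k_*$, independent of the sampling times, for which this estimator is well defined and, with any choice of potentials, secure against fixed attacks satisfying Assumption 3.*

*Proof.* See Appendix B.

The common multiplier can be dropped at the price of a bank, using a selection rule of the kind in Chong et al. (2020).

**Corollary 7.** *If $U$ is also allowed to depend on $J$ in Theorem 6, there is still an estimator that is secure against fixed attacks.*

*Proof.* For each $J$, Lemma 4 and Appendix B apply unchanged with $\Sigma=\Sigma_J$ and $\mathcal J=\{J\}$. They give an estimate $\hat x^J$, initialized at $\hat x(0)$, that satisfies (2) whenever $J$ contains the attacked set $I^*$. We may take $|I^*|=N_a$. Let $b(t)$ be a common bound of the form (2).

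At each time, choose a set $I$ of size $N_a$ minimizing the diameter of $\{\hat x^J:J\supseteq I\}$, and output any member of this family. Comparison with $I^*$ shows that the diameter is at most $2b(t)$. The family contains an estimate with $J\supseteq I\cup I^*$, so the error is at most $3b(t)$. $\square$

### 4.4 Designs of polynomial size

Conditions (5) and (9) range over all $J\in\mathcal J$, and $f_0$ is a maximum over $\binom N{N_a}$ supports. One stronger condition removes both enumerations.

Write (5) or (9) as $R_0+\sum_{i\notin J}R_i\prec0$. For (5), $R_0=F+4\sum_iD_i$ and $R_i=-G_i$. For (9), $R_0=F$ and $R_i=D_i-G_i$. Following the bounding technique of Ben-Tal and Nemirovski (2002), we ask for common $P,U,\lambda_i$ and symmetric $Z_0,\dots,Z_N$ with

$$
Z_0\succeq0,\qquad Z_0+Z_i\succeq0,\qquad Z_i\succeq R_i\quad(i\in[N]),\qquad R_0+2N_aZ_0+\sum_{i\in[N]}Z_i\prec0.\tag{13}
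$$

These are $2N+2$ LMIs of order $n+N$.

Define $f_1(\mu)$ as the infimum of $-\operatorname{tr}(WX)$ over symmetric $X,Y_1,\dots,Y_N$ such that

$$
Y=\begin{bmatrix}1&\mu^T\\ \mu&X\end{bmatrix},\qquad0\preceq Y_i\preceq Y,\qquad\sum_{i\in[N]}Y_i\preceq N_aY,\tag{14}
$$

and the rows of $Y-Y_i$ belonging to block $i$ vanish. This is a lifting in the style of Lovász and Schrijver (1991). The idea of turning a semidefinite certificate into an estimation algorithm is familiar from the sum-of-squares method (Barak and Steurer, 2014).

**Theorem 8.** *Under Assumptions 1 and 2, suppose (13) holds for the forms of (5), respectively (9). Then, with $\nu$ sufficiently small, the conclusion of Theorem 5, respectively Theorem 6, holds with the potential $f_1$.*

*Proof.* See Appendix C.

With $f_1$, evaluating (3) is one semidefinite program with $N+1$ matrix variables of order $M+1$, whatever the value of $N_a$. Here $M=N$ for the observer (8), and $M\le\sum_i2\ell/T_i$ for the moving-horizon estimator.

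### 4.5 Tightness of the conditions

With continuous, noise-free measurements, consider any observer

$$\dot{\hat x}=A\hat x+B\phi\big(C\hat x+u+K(r)\big)+L(r),\qquad r=y-C\hat x-u,$$

where $K$ and $L$ are arbitrary functions. This includes linear, saturated and median-based injections. The circle criterion for its error is statement (iii) below.

**Proposition 9.** *For given $P\succ0$ and diagonal $U\succ0$, the following are equivalent:*

*(i) Condition (5) holds for some $\lambda_i>0$ and $T_i>0$.*

*(ii) $F(\xi)<0$ for every $\xi\ne0$ such that $Ce$ has at most $2N_a$ nonzero entries.*

*(iii) There are functions $K,L$ such that, for all $\xi\ne0$ and $a\in\Sigma$,*

$$F(\xi)-2e^TPL(Ce+a)-2p^TUK(Ce+a)<0.$$

*Proof.* Under (i), take $K=0$ and $L=P^{-1}C^Tg$. By (4) and (7), $2\langle Ce,g(Ce+a)\rangle\ge R_0^\nu(\xi)>F(\xi)$, which is (iii).

Under (iii), let $\xi$ be as in (ii), and write $2Ce=a'-a$ with $a,a'\in\Sigma$. The pairs $(\xi,a)$ and $(-\xi,a')$ give the same argument of $K$ and $L$. Adding their inequalities yields $2F(\xi)<0$.

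Under (ii), Finsler's lemma gives $F-\sum_{i\notin J}G_i\prec0$ for all $J$ once the $\lambda_i$ are large. Then (5) holds for small $T_i$. $\square$

The next result concerns all causal estimators, of any structure.

**Proposition 10.** *Let $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $C_i=[1\ \ 0]$ for all $i$, and $B=-C^T$. Let $\phi$ satisfy Assumption 1 and vanish near zero. The following are equivalent:*

*(i) The hypothesis of Theorem 6 holds.*

*(ii) Some estimator is secure against fixed attacks.*

*(iii) More than $2N_a$ sensors have $T_i<\pi$.*

*Consequently, Theorem 6 becomes false if $\pi$ in the definition of $D_i$ is replaced by any larger number.*

*Proof.* Theorem 6 shows that (i) implies (ii).

Suppose (iii) fails. Split the sensors with $T_i<\pi$ into disjoint sets $I,I'$ of size at most $N_a$, and let the others sample at the times $k\pi$. Take $u=d=\eta=0$. Let the sensors in $I$ report $\epsilon\sin t$ and all others report zero, with $\epsilon>0$ small. These data arise from $x=0$ with $I$ attacked. They also arise from $x=\epsilon(\sin t,\cos t)$ with $I'$ attacked. No estimate converges to both, so (ii) fails.

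Suppose (iii) holds. Given $J$, choose $i\notin J$ with $T_i<\pi$, and choose $\beta\in((T_i/\pi)^2,1)$. Take $U=\mathbb I$, $e^TPe=|e|^2-\epsilon\beta e_1e_2$, $\lambda_i=\epsilon$, and $\lambda_j=\epsilon^2$ for $j\ne i$. The form in (9) equals $-2p^T\bar E^{-1}p+\epsilon\Phi(\xi)+O(\epsilon^2)|\xi|^2$, where the quadratic form $\Phi$ is independent of $\epsilon$ and

$$\Phi(e,0)=-(1-\beta)e_1^2-\big(\beta-(T_i/\pi)^2\big)e_2^2.$$

By a Schur complement, it is negative definite for small $\epsilon$. This proves (i).

Finally, with a larger constant in $D_i$, the same construction would satisfy (9) for $T_1=\dots=T_N=\pi$, where (ii) fails. $\square$

We do not know whether the factor $4$ in (5) is needed for varying attacks.

### 4.6 Relation to earlier conditions

As printed, inequalities (10)–(12) of Gootzen and Chong (2026) have no solution. The first has a positive definite last diagonal block, and the other two are strict but have zero diagonal blocks. We therefore compare with the principal submatrix formed by block rows 1 and 3 of their (10). Restricted to one observer, it gives $F(\xi)\le-\nu|e|^2$ with $\nu>0$, and hence $F\prec0$. This alone implies our (5) for all $T_i$, by taking the $\lambda_i$ small. It also implies the corresponding (13), with all $Z_i=0$.

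For slopes in $[0,\zeta_i]$, the LMIs in Proposition 1 of Chong et al. (2020) have $B=U=\mathbb I$ and subset-dependent $P$. With positive decay margins, they make $F$ negative definite on $\{\xi:C_ie=0\text{ for }i\notin J\}$. By Finsler's lemma they imply (9) for small $T_i$. Theorem 6 thus covers these plants under sufficiently fast asynchronous sampling.

## 5. Case study: Securely monitoring power distribution networks

### 5.1 A radial feeder

The five-customer benchmark of Gootzen and Chong (2026) has $B=-A$ diagonal and positive, and $\zeta_i=1$. The matrix $-C$ is symmetric positive definite, and their tabulated reactances give $\operatorname{tr}(-C)<1.7$. Hence $|\mathbb I+C|\le1$. With $P=B^{-1}$ and $U=\mathbb I$,

$$F(\xi)=-2|e|^2-2|p|^2+2p^T(\mathbb I+C)e\le-|\xi|^2.$$

Theorems 5 and 8 apply for all finite $T_i$. However, an open-loop copy of this plant already converges. We therefore turn to a network where measurements are indispensable.

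### 5.2 An islanded DC network

Consider $N$ customers with unit capacitances, voltage deviations $x_i$, and dead-zone droop controllers $\phi_i$ with slopes in $[0,\zeta]$:

$$
\dot x=(\sigma_0\mathbb I-\mathcal G)x-\phi(x+u+d).\tag{15}
$$

Here $\mathcal G$ is the conductance Laplacian of a connected network, with second smallest eigenvalue $\sigma_2>0$. The constant $\sigma_0\ge0$ models the negative incremental conductance of linearized constant-power loads. Inside the dead zone, the mean voltage is an integrator if $\sigma_0=0$ and is unstable otherwise.

**Proposition 11.** *Let $T_i=T$ for all $i$, and let $\Xi=\sigma_0+|\mathcal G|+\zeta$. If $3\sigma_0<\sigma_2$ and*

$$
3\sigma_0\Big(\frac{4T^2\Xi}{\pi^2}+\frac1{\sigma_2-3\sigma_0}\Big)<1-\frac{2N_a}N,\tag{16}
$$

*then (13) holds for the plant (15) and the forms of (5).*

*Proof.* Take $P=U=\mathbb I$ and $\lambda_i=\lambda=\pi^2/(4T^2\Xi)$. Write $e=\bar e\mathbf 1+e_\perp$, where $\bar e$ is the mean of the entries of $e$. We have $F=2\sigma_0|e|^2-2e^T\mathcal Ge-2|p|^2/\zeta$. By Cauchy–Schwarz,

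$$4\sum_iD_i=\frac{|\sigma_0e-\mathcal Ge-p|^2}{\Xi}\le\sigma_0|e|^2+e^T\mathcal Ge+\frac{|p|^2}\zeta.$$

For $\beta\in(0,1)$, put $Z_0=\lambda\beta\bar e^2$ and $Z_i=\frac\lambda{1-\beta}(e_i-\beta\bar e)^2-\lambda e_i^2$. Then $Z_i\succeq R_i$ and $Z_0+Z_i=\frac{\lambda\beta}{1-\beta}(e_i-\bar e)^2\ge0$. The last form in (13) is at most

$$
-\Big(\sigma_2-3\sigma_0-\frac{\lambda\beta}{1-\beta}\Big)|e_\perp|^2-\big((N-2N_a)\lambda\beta-3\sigma_0N\big)\bar e^2-\frac{|p|^2}\zeta.
$$

Choose $1/(\lambda\beta)$ slightly larger than $1/\lambda+1/(\sigma_2-3\sigma_0)$. The first bracket is then positive, and the second is positive by (16). $\square$

For $\sigma_0=0$, the observer (8) is therefore secure for every connected topology, every $T$, and every varying attack with $2N_a<N$. No estimator tolerates $2N_a\ge N$, because the equilibria $0$ and $\epsilon\mathbf 1$ can then produce the same data.

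For $N=100$ and $N_a=49$, the multi-observer would contain more than $10^{28}$ observers. The observer (8) has 200 states and 100 timers, and its decoder has 101 matrix variables of order 101.

## 6. Conclusion

Under LMI conditions, a convex decoder replaces the observer bank for asynchronously sampled Lur'e-type systems and removes the sampling error from the estimation bound. A common Lyapunov matrix allows the attacked set to vary. For a fixed attacked set, subset-dependent matrices suffice and the sampling constant is optimal. For a general plant the LMIs are only sufficient. Transmission delays and the best sampling constant for varying attacks remain open.

## Appendix A. Proof of Theorem 5

The argument of the tangent in $\theta_i$ stays in a compact subset of $(0,\pi/2)$. Hence $\theta_i$ is bounded above and away from zero. Between packets,

$$\dot\theta_i=-\lambda_i-\frac{\theta_i^2}{\lambda_ib_i^2}.\tag{A.1}$$

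The vector field in (8) is globally Lipschitz in $(\hat x,r)$, and bounded intervals contain finitely many resets. The solution is therefore unique and global.

Let $w_i(t)$ be the value of $d_i+\eta_i$ at the last sampling time of sensor $i$, and zero before the first. Define

$$
\begin{gathered}
e=x-\hat x,\qquad z=r-a-w,\qquad\delta=Ce-z,\\
p=\phi(Cx+u)-\phi(C\hat x+u),\qquad p_d=\phi(Cx+u+d)-\phi(Cx+u).
\end{gathered}
$$

With $\xi=(e,p)$, Assumption 1 gives $\Psi(\xi)\ge0$ and $|p_d|\le|\bar E||d|$. Between packets, $a$ and $w$ are constant, so

$$
\dot e=Ae+Bp+Bp_d-P^{-1}C^Tg(r),\qquad
\dot\delta=C(Ae+Bp+Bp_d)+\Theta^{-1}g(r).
$$

Consider $V=e^TPe+\delta^T\Theta\delta$. A packet from sensor $i$, attacked or not, sets $\delta_i=0$. It leaves $e$ and the terms of the other sensors unchanged. Thus $V$ does not increase at resets. Also $\delta_i(0)\in\{0,C_ie(0)\}$, so $V(0)\le c|e(0)|^2$.

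Put $v=C(Ae+Bp)$. Almost everywhere between packets,

$$
\dot V=2e^TP(Ae+Bp)+\sum_i\big(\dot\theta_i\delta_i^2+2\theta_i\delta_iv_i\big)-2\langle z,g(r)\rangle+2(Pe+C^T\Theta\delta)^TBp_d.
$$

By (A.1) and completion of squares,

$$\dot\theta_i\delta_i^2+2\theta_i\delta_iv_i\le\lambda_ib_i^2v_i^2-\lambda_i\delta_i^2=4(1+\nu)^2D_i(\xi)-\lambda_i\delta_i^2.$$

Add $\Psi(\xi)\ge0$ and use $|g(r)-g(z+a)|\le c|w|$. This gives

$$
\dot V\le\Big[R_0^\nu(\xi)-|\delta|_\Lambda^2-2\langle z,g(z+a)\rangle\Big]-\nu|\xi|^2-\nu\sum_i\lambda_i\delta_i^2+c(|e|+|\delta|)(|d|+|w|).
$$

The bracket is nonpositive. Indeed, $a(t)\in\Sigma$, so (7) and Lemma 4 give

$$R_0^\nu(\xi)-|Ce-z|_\Lambda^2\le z^TWz\le2\langle z,g(z+a)\rangle.$$

Young's inequality now yields $\dot V\le-2\alpha V+c(|d|^2+|w|^2)$, with $\alpha>0$ independent of the attack and the sampling times. Integrating across the resets proves (2). $\square$

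## Appendix B. Proof of Theorem 6

All integrals are over $[0,\ell]$. The weight satisfies

$$\varrho(0)=1,\quad\dot\varrho(0)=\nu,\quad\varrho(h)=\nu/\omega,\quad\varrho(\ell)=0,\quad\ddot\varrho=-\omega^2\varrho.$$

Moreover $\dot\varrho\le\nu\varrho$ on $[0,\ell]$, since $\nu\varrho-\dot\varrho=(\omega+\nu^2/\omega)\sin\omega t$. The zero at $\ell$ compensates for the lack of a common final sampling time.

**Lemma 12.** *Given $T,\nu>0$, there are $\omega_0,c_1>0$ such that the following holds for all $0<\omega\le\omega_0$. If $0=s_0<\dots<s_{m+1}=\ell$ has gaps at most $T$, and $z:[0,\ell]\to\mathbb R$ is Lipschitz, then*

$$\int\varrho^2z^2\le(1+\nu)\frac{T^2}{\pi^2}\int\varrho^2\dot z^2+c_1\sum_{k=0}^m\varrho(s_k)^2z(s_k)^2.$$

*Proof.* Let $v=\varrho z$, and let $\psi$ be its piecewise affine interpolant at the $s_k$. Since $v(\ell)=0$, we have $\|\psi\|_2^2\le T\sum_{k\le m}v(s_k)^2$. On each piece, $\dot\psi$ is the mean of $\dot v$, so $\|\dot v-\dot\psi\|_2\le\|\dot v\|_2$.

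Wirtinger's inequality states that $\|\varphi\|_2\le(T/\pi)\|\dot\varphi\|_2$ for a Lipschitz function vanishing at both ends of an interval of length at most $T$. Applied on each piece, it gives $\|v-\psi\|_2\le(T/\pi)\|\dot v\|_2$.

Integrating the identity $\dot v^2=\varrho^2\dot z^2+\frac{d}{dt}(\varrho\dot\varrho z^2)+\omega^2v^2$ gives

$$\|\dot v\|_2^2=\|\varrho\dot z\|_2^2-\nu z(0)^2+\omega^2\|v\|_2^2.$$

Hence $(1-\omega T/\pi)\|v\|_2\le(T/\pi)\|\varrho\dot z\|_2+\|\psi\|_2$. Choose $\omega_0<\pi/T$ with $(1-\omega_0T/\pi)^{-2}<1+\nu$, square, and apply Young's inequality. $\square$

**Step 1: an inequality on the window.** In this appendix, let

$$R_0^\nu(\xi)=F(\xi)+\nu|\xi|^2+2\nu e^TPe,\qquad R_i^\nu=(1+\nu)D_i-G_i.\tag{B.1}$$

These forms may depend on $J$. Fix any $\nu>0$ such that $R_0^\nu+\sum_{i\notin J}R_i^\nu\preceq0$ for all $J\in\mathcal J$.

For $s\le t$ we have $\varrho(t)\le\mathrm e^{\nu(t-s)}\varrho(s)$. Variation of constants therefore gives $\varrho(t)|e(t)|\le c\|\chi\|$, where $c$ may depend on $\omega$. Thus $\|\chi\|\le\|\chi\|_*\le c\|\chi\|$. Since the number of retained samples is bounded, $\|H\|\le c$. Differentiating $\varrho^2|e|^2$ also gives

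$$\varrho(t)|e(t)|\le c_0\|\chi\|_*,\qquad c_0^2=1+2\nu+2\big|[A\ \ B]\big|,\tag{B.2}$$

where $c_0$ does not depend on $\omega$.

There is a $\kappa>0$ such that, for all sufficiently small $\omega$ and all $J$, $i$, $\chi$ and sampling times,

$$\int\varrho^2R_i^\nu(\xi)+\kappa\big(|e_0|^2+|H_i\chi|^2\big)\ge0,\tag{B.3}$$

$$\int\varrho^2\big(\Psi(\xi)+\nu|\xi|^2\big)\le\int\varrho^2R_0^\nu(\xi)+\kappa|e_0|^2.\tag{B.4}$$

By continuity and density, it suffices to check these for bounded $p$. Then (B.3) is Lemma 12 applied to $C_ie$. For (B.4), integrate

$$\tfrac d{dt}(\varrho^2e^TPe)\le\varrho^2\big(2e^TP(Ae+Bp)+2\nu e^TPe\big),$$

use $\varrho(\ell)=0$, and take $\kappa\ge|P|$ for all $J$.

Fix this $\kappa$, and hence $\kappa_0$. Then fix $\omega$ small enough that (B.3) holds, that $h>\max_iT_i$, and that

$$\omega\le\frac{\nu^2}{8c_0\kappa_0}.\tag{B.5}$$

By (B.4) and the definition of $\kappa_0$,

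$$\mathcal R(\chi)+\frac\nu2\|\chi\|_*^2\le\int\varrho^2R_0^\nu(\xi)-N\kappa|e_0|^2.\tag{B.6}$$

Using $R_0^\nu\preceq-\sum_{i\notin J}R_i^\nu$ and (B.3), we obtain

$$\mathcal R(\chi)-\kappa\sum_{i\notin J}|H_i\chi|^2\le-\frac\nu2\|\chi\|_*^2\qquad\text{for all }J\in\mathcal J.\tag{B.7}$$

The form $\mathcal R$ is the same for all $J$, because $U$ is common.

**Step 2: the decoder.** By (B.7), the objective in (10) is a continuous, strongly concave quadratic on $\mathcal H$. Its maximizer is unique and linear in $z$, and

$$-\kappa\mathbb I\preceq W\preceq(2\kappa^2\|H\|^2/\nu)\,\mathbb I.$$

Also by (B.7), $z^TWz\le0$ on each $\Sigma_J$. Lemma 4 applies, with a Lipschitz constant independent of the sampling times. From (10),

$$(H\chi)^TW(H\chi)\ge\mathcal R(\chi).\tag{B.8}$$

**Step 3: the iteration contracts.** Let $\chi=\hat\chi-\hat\chi'$. The corresponding arguments of $g$ differ by $-H\chi$, so (4) and (B.8) give

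$$
2\langle\chi,\mathcal L(\hat\chi)-\mathcal L(\hat\chi')\rangle\ge\kappa_0|e_0|^2-\int\varrho^2\Psi(\xi)+\mathcal R(\chi)=\frac\nu2\|\chi\|_*^2.\tag{B.9}
$$

The map $\mathcal L$ has a Lipschitz bound $c_{\mathcal L}>\nu/4$ that is independent of the data and the sampling times. Take $\gamma=\nu/(4c_{\mathcal L}^2)$. Expanding the square shows that $\mathbb I-\gamma\mathcal L$ is a contraction with factor $\vartheta=(1-\nu^2/(16c_{\mathcal L}^2))^{1/2}$.

Let $\mathcal N(\hat x_0,\hat p)$ be the set of elements $(0,U(q-\bar E^{-1}\hat p-u))\in\mathcal H$ with $\hat p=\phi(q)$ almost everywhere. By Assumption 1, $\mathcal N$ is monotone. The $i$-th left-hand side of (11) is continuous in $q_i$, with difference quotients at least $\min\{\gamma U_{ii},\zeta_i\}$. It therefore has a Lipschitz inverse on $\mathbb R$. Thus $\Pi=(\mathbb I+\gamma\mathcal N)^{-1}$ is defined on all of $\mathcal H$, and it is nonexpansive by monotonicity.

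Consequently, (12) is a contraction with factor $\vartheta$. Its fixed point $\chi^\star$ satisfies $-\mathcal L(\chi^\star)\in\mathcal N(\chi^\star)$.

**Step 4: the error on one window.** In window time, let $\epsilon_j=|x(0)-\bar x_j|$ and $\bar w_j=\|(d,\eta)\|_{[0,\ell]}$. Let $x^\circ$ solve (1) from $x(0)$ with $d=0$. Put $p^\circ=\phi(Cx^\circ+u)$ and $\chi^\circ=(x(0),p^\circ)$. Grönwall's inequality gives

$$\|x-x^\circ\|_{[0,\ell]}\le c\bar w_j,\qquad\|\hat\chi^0-\chi^\circ\|\le c\epsilon_j.$$

Since the attack is fixed, $\bar y-H\chi^\circ=\bar a+w$ with $\bar a\in\Sigma$ and $|w|\le c\bar w_j$. As $g(\bar a)=0$, we get $|g(\bar a+w)|\le c\bar w_j$, whatever the size of $\bar a$.

The element $n^\circ=(0,U(Cx^\circ-\bar E^{-1}p^\circ))$ belongs to $\mathcal N(\chi^\circ)$, and

$$n^\circ+\mathcal L(\chi^\circ)=\Big(\frac{\kappa_0}2(x(0)-\bar x_j),\,0\Big)-H^*g(\bar a+w).$$

Monotonicity of $\mathcal N$ and (B.9) give

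$$\frac\nu4\|\chi^\circ-\chi^\star\|_*^2\le\langle\chi^\circ-\chi^\star,\,n^\circ+\mathcal L(\chi^\circ)\rangle.$$

Therefore

$$\|\chi^\circ-\chi^\star\|_*\le\frac{2\kappa_0}\nu\epsilon_j+c\bar w_j,\qquad
\|\hat\chi^k-\chi^\star\|_*\le c\vartheta^k(\epsilon_j+\bar w_j).$$

Apply (B.2) to $\chi^\circ-\hat\chi^{k_*}$ at $t=h$, and use $\varrho(h)=\nu/\omega$ and (B.5). This gives

$$\epsilon_{j+1}\le\big(\tfrac14+c\vartheta^{k_*}\big)\epsilon_j+c\bar w_j.$$

Fix $k_*$ so that the coefficient of $\epsilon_j$ is at most $1/2$.

**Step 5: the error at all times.** Return to original time, and let $\bar x_j$ be the latest estimate available at $t$. Then $jh\le t<jh+\ell$, and windows $0,\dots,j-1$ lie in $[0,t]$. By Step 4,

$$\epsilon_j\le2^{-j}\epsilon_0+c\|(d,\eta)\|_{[0,t]}.$$

Grönwall's inequality gives $|x(t)-\hat x(t)|\le c(\epsilon_j+\|d\|_{[0,t]})$. Since $j>(t-\ell)/h$, the bound (2) follows with $\alpha=(\ln2)/h$. $\square$

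## Appendix C. Proof of Theorem 8

**Lemma 13.** *Suppose there are quadratic forms $S_0\succeq0,S_1,\dots,S_N$ on $\mathbb R^M$ such that $S_0+S_i\succeq0$, $S_i(z)\ge0$ whenever $z_i=0$, and $W+2N_aS_0+\sum_{i\in[N]}S_i\preceq0$. Then $f_1$ is a potential for $W$.*

*Proof.* Let $a\in\Sigma_I$ with $|I|=N_a$. Take $\mu=a$, $X=aa^T$, $Y_i=Y$ for $i\in I$, and $Y_i=0$ otherwise. This point is feasible, so $f_1(a)\le-a^TWa$. The constraints are jointly convex and the convex hull of $\Sigma$ is $\mathbb R^M$. Hence $f_1$ is convex and $f_1<\infty$ everywhere.

Now take any feasible point, with any $\mu$. Let $\Omega=[-a\ \ \mathbb I]$ and $\tilde Y=\Omega Y\Omega^T$. Put $\tilde Y_i=\tilde Y$ for $i\in I$, and $\tilde Y_i=\Omega Y_i\Omega^T$ otherwise. Then

$$0\preceq\tilde Y_i\preceq\tilde Y,\qquad\sum_i\tilde Y_i\preceq2N_a\tilde Y.$$

The rows of $\tilde Y-\tilde Y_i$ in block $i$ vanish; for $i\notin I$ this uses $a_i=0$. So $\tilde Y-\tilde Y_i$ is a sum of matrices $zz^T$ with $z_i=0$, and

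$$\operatorname{tr}(S_i\tilde Y)\ge\operatorname{tr}(S_i\tilde Y_i)\ge-\operatorname{tr}(S_0\tilde Y_i).$$

Summing over $i$ gives $\operatorname{tr}\big((2N_aS_0+\sum_iS_i)\tilde Y\big)\ge0$. Hence

$$0\ge\operatorname{tr}(W\tilde Y)=\operatorname{tr}(WX)-2\mu^TWa+a^TWa.$$

Thus $f_1(\mu)\ge a^TWa-2\mu^TWa$, with equality at $\mu=a$. Being finite and convex, $f_1$ is continuous. $\square$

We now prove the theorem. For every $J\in\mathcal J$, (13) gives

$$R_0+\sum_{i\notin J}R_i\preceq R_0+\sum_{i\notin J}Z_i+\sum_{i\in J}(Z_0+Z_i)\prec0.$$

So (5), respectively (9), holds. Add a small positive multiple of $\mathbb I$ to $Z_1,\dots,Z_N$. Then, for all small $\nu>0$, (13) holds with the forms $R_0^\nu,R_i^\nu$ of (6), respectively (B.1). It remains to verify the hypotheses of Lemma 13.

For the observer (8), let $\xi=(e,p)$ be the maximizer in (7), which is linear in $z$. Put

$$S_0(z)=Z_0(\xi),\qquad S_i(z)=Z_i(\xi)+(1-\nu)\lambda_i(C_ie-z_i)^2.$$

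Then $S_0\succeq0$ and $S_0+S_i\succeq0$. If $z_i=0$, then $S_i(z)=(Z_i-R_i^\nu)(\xi)\ge0$. Finally,

$$\Big(W+2N_aS_0+\sum_iS_i\Big)(z)=\Big(R_0^\nu+2N_aZ_0+\sum_iZ_i\Big)(\xi)\le0.$$

For the moving-horizon estimator, let $\chi$ be the maximizer in (10), again linear in $z$. Put

$$S_0(z)=\int\varrho^2Z_0(\xi),\qquad S_i(z)=\int\varrho^2Z_i(\xi)+\kappa\big(|e_0|^2+|H_i\chi-z_i|^2\big).$$

Again $S_0\succeq0$ and $S_0+S_i\succeq0$. If $z_i=0$, then $S_i(z)\ge0$ by $Z_i\succeq R_i^\nu$ and (B.3). By (B.6),

$$\Big(W+2N_aS_0+\sum_iS_i\Big)(z)\le\int\varrho^2\Big(R_0^\nu+2N_aZ_0+\sum_iZ_i\Big)(\xi)\le0.$$

In both cases $f_1$ is a potential, and Theorem 5, respectively Theorem 6, applies. $\square$
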